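\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Near-Optimal Partition for Aligned Secret Sharing in Two-Sided Secure Matrix Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user who hands a large matrix product to $N$ servers often has to hide both factors from any $\ell$ of them. The rate at which this can be done depends on how the factors are partitioned. For their aligned secret sharing scheme, Kakar, Ebadifar and Sezgin gave a closed-form partition and stated that it is close to optimal. Their argument uses six lemmas, an induction on $\ell$ and several approximations, and the loss in rate is assessed numerically. In this paper, we give a short and exact proof from a single elementary lemma. Whenever the scheme is feasible, i.e., for $\ell\geq1$ and $N\geq2\ell+1$, the closed-form partition loses less than $1/N$ and at most $1/35$ in rate against the best partition for the same scheme. Neither constant can be improved. The same lemma shows that, for fixed $N$, the partition is exactly optimal for all but fewer than $3N^{1/3}$ feasible values of $\ell$.
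\end{abstract}

\begin{IEEEkeywords}
Secure matrix multiplication, secret sharing, matrix partition, integer optimization.
\end{IEEEkeywords}

\section{Introduction}

Large matrix products are routinely split into blocks and distributed over many servers. If the matrices are confidential, the blocks must be masked first. The masks add undesired terms to the answers, and the user pays for downloading them. The size of this overhead depends on the number of blocks.

In \cite{CT}, \emph{Chang and Tandon} formulate this problem information-theoretically and show by an example that aligning undesired terms improves the rate. In \cite{KES}, \emph{Kakar, Ebadifar and Sezgin} construct an aligned secret sharing scheme for arbitrary numbers of row and column blocks.\footnote{All comparisons refer to the arXiv paper \cite{KES}. The related journal article \cite{KESj} was not available to us.} They pose two problems about the choice of these numbers.
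\begin{enumerate}
\item[(i)] \textbf{Rate:} Maximize the rate with at most $N$ servers.
\item[(ii)] \textbf{Recovery threshold:} Minimize the number of answers needed, subject to a prescribed rate.
\end{enumerate}
Their main theorem \cite[Theorem 1]{KES} states that an explicit partition is close to optimal for (i). Its derivation gives no error bound. The meaning of ``close'' is supplied by exhaustive search for a finite range of $N$: the observed gap is at most $3\cdot10^{-2}$, and it is zero for most $\ell$ \cite[Remarks 3 and 4]{KES}. Later constructions based on degree tables \cite{GASP,DT,BDT} reduce the number of servers needed for a \emph{given} partition, which is a different question. We know of no other proof of the theorem.

In this paper, we prove the theorem for all feasible $N$ and $\ell$, with a sharp error bound. The idea is to order partitions by their number of \emph{interference} terms. The partition of \cite{KES} has the best rate among all partitions with no more interference. A better partition must therefore carry at least one more interference term, while only a few unused servers are available to it. This bounds the gap in one line. As by-products, which the main proof does not need, we bound the number of sub-optimal cases and analyze the partition proposed in \cite{KES} for (ii).

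The scheme, both partitions and the count of interference terms are due to \cite{KES}. Our lemma is a weighted form of the classical fact that, among integer rectangles of given perimeter, the one closest to a square has the largest area. The closest related argument we know is that of \emph{Martin} \cite{Martin}, who groups integer rectangles by semiperimeter in order to maximize $ab/(a+b)$ subject to $ab\leq N$. For $\ell=1$, problem (i) has an equivalent objective but a different constraint. No result from these works is used in our proofs.

\textbf{Notations:} Matrices are set in boldface. We write $\mathbb{Z}^+$ for the positive integers and $[n]$ for $\{1,\ldots,n\}$. A \emph{pair} is an element of $\mathbb{Z}^+\times\mathbb{Z}^+$. The block numbers called $(r_{\bm A},r_{\bm B})$ in \cite{KES} are written $(a,b)$.

\section{System Model}

Fix $N,\ell\in\mathbb{Z}^+$ and a finite field $\mathbb{F}$ with more than $N$ elements. A user holds $\bm A\in\mathbb{F}^{m\times n}$ and $\bm B\in\mathbb{F}^{n\times p}$. Server $i\in[N]$ receives randomized encodings $\tilde{\bm A}_i,\tilde{\bm B}_i$ and returns $\bm Z_i=\tilde{\bm A}_i\tilde{\bm B}_i$.

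A scheme is \emph{secure} if the encodings held by any $\ell$ servers are jointly independent of $(\bm A,\bm B)$. It achieves the \emph{recovery threshold} $Q\leq N$ if any $Q$ answers determine $\bm A\bm B$. Its \emph{rate} is then the number of field symbols in $\bm A\bm B$ divided by the number of field symbols in $Q$ answers.

\section{Aligned Secret Sharing and Its Matrix Partition}

We recall the scheme of \cite{KES}. The user cuts $\bm A$ into $a$ equal row blocks $\bm A_j$ and $\bm B$ into $b$ equal column blocks $\bm B_j$, assuming $a\mid m$ and $b\mid p$. Let $e=(b-1)(a+\ell)+a$. Server $i$ receives the values of
\begin{align*}
\tilde{\bm A}(x)&=\sum_{j=1}^{a}\bm A_jx^{j-1}+x^{a}\sum_{k=1}^{\ell}\bm K_kx^{k-1},\\
\tilde{\bm B}(x)&=\sum_{j=1}^{b}\bm B_jx^{(j-1)(a+\ell)}+x^{e}\sum_{k=1}^{\ell}\bm K'_kx^{k-1}
\end{align*}
at a point $x_i$. The points are distinct and non-zero. The masks $\bm K_k,\bm K'_k$ are uniform and independent of each other and of the data.

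At any $\ell$ servers, each family of masks enters through an invertible row-scaled Vandermonde matrix, so the scheme is secure. In $\tilde{\bm A}(x)\tilde{\bm B}(x)$, the terms containing some $\bm B_{j'}$ have distinct exponents, by division with remainder modulo $a+\ell$. The desired terms $\bm A_j\bm B_{j'}$ have exponents below $e$, whereas all terms containing some $\bm K'_k$ have exponents at least $e$. Interpolation of the product therefore recovers $\bm A\bm B$. It takes
\begin{equation*}
Q(a,b)\triangleq(a+\ell)(b+1)-1
\end{equation*}
answers, one per coefficient. Of these coefficients, $ab$ are desired. We call the number of remaining ones,
\begin{equation*}
D(a,b)\triangleq Q(a,b)-ab=a+\ell b+\ell-1,
\end{equation*}
the \emph{interference} of the pair. The rate is
\begin{equation}\label{eq:rate}
R(a,b)\triangleq\frac{ab}{ab+D(a,b)}=1-\frac{D(a,b)}{Q(a,b)}.
\end{equation}

The rate maximization problem is
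\begin{equation}\label{opt}
R^\star\triangleq\max\{R(a,b):\ a,b\in\mathbb{Z}^+,\ Q(a,b)\leq N\}.
\end{equation}
It is feasible exactly when $N\geq Q(1,1)=2\ell+1$. For a prescribed rate $0<R_{\mathrm{th}}\leq R^\star$, the recovery threshold problem is
\begin{equation}\label{opt2}
\breve Q\triangleq\min\{Q(a,b):\ a,b\in\mathbb{Z}^+,\ R(a,b)\geq R_{\mathrm{th}},\ Q(a,b)\leq N\}.
\end{equation}

\section{Solution of the Rate Problem \eqref{opt} and Discussion}

\begin{theorem}\label{th:main}
Let $\ell\geq1$ and $N\geq2\ell+1$. Put
\begin{equation}\label{eq:bhat}
\hat b=\max\left\{1,\left\lceil-\frac32+\sqrt{\frac14+\frac N\ell}\,\right\rceil\right\},
\end{equation}
and let $\hat a$ be the largest integer with $(\hat a+\ell)(\hat b+1)-1\leq N$. Then $(\hat a,\hat b)$ is feasible for \eqref{opt}. With $\hat Q=Q(\hat a,\hat b)$ and $\hat R=R(\hat a,\hat b)$,
\begin{equation}\label{eq:main}
0\leq R^\star-\hat R\leq\Delta\triangleq\frac{(\hat b-1)(\ell\hat b-1)}{\hat Q(\hat Q+\hat b)}.
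\end{equation}
Moreover, $\Delta<1/N$ and $\Delta\leq1/35$.
\end{theorem}

\begin{proof}
We show that a better feasible pair has interference at least $D(\hat a,\hat b)+1$ and uses at most $\hat Q+\hat b$ servers. Substituting these two bounds into \eqref{eq:rate} gives the result. The complete argument is in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Additive gap]
The pair $(\hat a,\hat b)$ is exactly that of \cite[Theorem 1]{KES}, and every feasible $(N,\ell)$ is covered. Since $1/35<3\cdot10^{-2}$, the numerical bound of \cite[Remark 3]{KES} holds for all $N$. For $2\ell<N\leq6\ell$ we have $\hat b=1$, so the gap is zero. As in \cite{KES}, the benchmark $R^\star$ is the best rate of this scheme, not the capacity.
\end{remark}

\begin{remark}[Tightness]
Take any $\ell\geq1$ and $b\geq2$, and let $N=\ell b(b+1)+b-1$. Then $(\hat a,\hat b)=(\ell(b-1),b)$. This pair uses $N-b$ servers and has interference $2\ell b-1$. The pair $(\ell b+1,b-1)$ uses $N$ servers and has interference $2\ell b$. Their rates differ by
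\begin{equation*}
\frac{2\ell b-1}{N-b}-\frac{2\ell b}{N}=\frac{(b-1)(\ell b-1)}{(N-b)N}=\Delta,
\end{equation*}
so the upper bound in \eqref{eq:main} is attained. For $\ell=1$ and $b=2$, we get $N=7$ and the gap $3/7-2/5=1/35$. For fixed $\ell$ and $b\to\infty$, we get $N\Delta\to1$. Hence $1/N$ cannot be replaced by $c/N$ for any $c<1$.
\end{remark}

\begin{remark}[Comparison of the proofs]
The argument in \cite[Appendix A]{KES} follows the optimal pair as $\ell$ decreases from $\lfloor(N-1)/2\rfloor$. Six lemmas describe this pair and its possible moves. The positions of its jumps are then estimated by relaxing integrality, treating $Q$ as constant and solving a recurrence. Our proof works at one fixed $(N,\ell)$ and never locates the optimal pair. It needs no induction, no approximation and no enumeration of small cases.
\end{remark}

The observation that $(\hat a,\hat b)$ is usually optimal \cite[Remark 4]{KES} can also be made precise.

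\begin{corollary}\label{cor:count}
For every $N\geq3$, fewer than $3N^{1/3}$ integers $\ell$ with $1\leq\ell\leq(N-1)/2$ satisfy $\hat R<R^\star$.
\end{corollary}

\begin{proof}
Each value of $\hat b$ accounts for at most two such $\ell$. See Appendix~\ref{app:count}.
\end{proof}

\section{Solution of the Recovery Threshold Problem \eqref{opt2}}

The following pair is proposed, without a detailed proof, in \cite[Theorem 2]{KES}.

\begin{theorem}\label{th:rec}
Let $\ell\geq1$, $N\geq2\ell+1$ and $0<R_{\mathrm{th}}\leq R^\star$. Put
\begin{equation*}
\mathring b=\max\left\{1,\left\lceil\frac{2}{1-R_{\mathrm{th}}}-2\right\rceil\right\}.
\end{equation*}
Then there is a smallest $\mathring a\in\mathbb{Z}^+$ with $R(\mathring a,\mathring b)\geq R_{\mathrm{th}}$, and
\begin{equation*}
Q(\mathring a,\mathring b)\leq\breve Q+\lfloor\mathring b/2\rfloor.
\end{equation*}
In particular, $(\mathring a,\mathring b)$ is feasible for \eqref{opt2} if $N\geq\breve Q+\lfloor\mathring b/2\rfloor$.
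\end{theorem}

\begin{proof}
The pair has the least interference among all pairs that reach $R_{\mathrm{th}}$. See Appendix~\ref{app:rec}.
\end{proof}

\begin{remark}[Server constraint]
Without a further condition on $N$, this pair can be infeasible. For $N=7$, $\ell=1$ and $R_{\mathrm{th}}=3/7$, the pair $(3,1)$ is feasible, whereas $(\mathring a,\mathring b)=(2,2)$ needs eight servers.
\end{remark}

\section{Concluding Remarks}

We revisited the choice of matrix partition in the aligned secret sharing scheme of \cite{KES}. Comparing partitions by their interference shows directly that, for all $N\geq2\ell+1$, the closed-form partition is within $\min\{1/N,1/35\}$ of the best rate of the scheme. The same comparison bounds the number of sub-optimal cases and the excess recovery threshold of the second closed-form partition.

\appendices

\section{Proof of Theorem \ref{th:main}}\label{app:main}

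\begin{definition}
A pair $(a,b)$ is \emph{balanced} if $|a-\ell b|\leq\ell$.
\end{definition}

\begin{lemma}\label{lem}
If $(a,b)$ is balanced, then every pair of higher rate has interference at least $D(a,b)+1$.
\end{lemma}

\begin{proof}
Let $D(a',b')\leq D(a,b)$. We show that $R(a',b')\leq R(a,b)$. The rate
\begin{equation*}
R(a',b')=\frac{b'}{b'+1+(\ell b'+\ell-1)/a'}
\end{equation*}
increases with $a'$, so we may raise $a'$ until $D(a',b')=D(a,b)$. Then $(a',b')=(a-\ell k,b+k)$ for an integer $k$, and
\begin{equation*}
a'b'-ab=k(a-\ell b)-\ell k^2\leq\ell(|k|-k^2)\leq0.
\end{equation*}
The claim follows from \eqref{eq:rate}.
\end{proof}

We now prove the theorem. Write $(a,b)=(\hat a,\hat b)$, $Q=Q(a,b)$ and $D=D(a,b)$.

\emph{Step 1: The pair is balanced.} By \eqref{eq:bhat}, $b$ is the least positive integer with $N\leq\ell(b+1)(b+2)$. Together with $N>2\ell$, this gives
\begin{equation}\label{eq:window}
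\ell b(b+1)<N\leq\ell(b+1)(b+2).
\end{equation}
Hence $a+\ell=\lfloor(N+1)/(b+1)\rfloor$ lies between $\ell b$ and $\ell(b+2)$, i.e., $|a-\ell b|\leq\ell$. This implies $a\geq1$ if $b\geq2$, and $N\geq2\ell+1$ implies $a\geq1$ if $b=1$. Thus $(a,b)$ is feasible and balanced. From $a+\ell\geq\ell b$ and the maximality of $a$, we also get
\begin{equation}\label{eq:Q}
\ell b(b+1)-1\leq Q\leq N\leq Q+b.
\end{equation}

\emph{Step 2: The gap.} If $R^\star=\hat R$, then \eqref{eq:main} holds because $\Delta\geq0$. Otherwise, an optimal pair has interference at least $D+1$ by Lemma~\ref{lem}, and it uses at most $Q+b$ servers by \eqref{eq:Q}. By \eqref{eq:rate},
\begin{equation*}
R^\star-\hat R\leq\frac DQ-\frac{D+1}{Q+b}=\frac{bD-Q}{Q(Q+b)}.
\end{equation*}
Since $a\geq\ell(b-1)$, the numerator satisfies
\begin{equation}\label{eq:num}
bD-Q=(b-1)(\ell b+\ell-1)-a\leq(b-1)(\ell b-1).
\end{equation}
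This proves \eqref{eq:main}.

\emph{Step 3: The constants.} By \eqref{eq:Q}, we have $N\leq Q+b$ and
\begin{equation}\label{eq:small}
(b-1)(\ell b-1)<\ell b^2\leq Q,
\end{equation}
so $\Delta<1/N$. With $t=\ell b$, \eqref{eq:Q} also gives
\begin{align*}
Q&\geq\ell(b^2+b-1)\geq5\ell(b-1),\\
\ell(Q+b)&\geq t^2+t+\ell(t-1)\geq t^2+2t-1\geq7(t-1).
\end{align*}
The last inequalities in these two lines amount to $(b-2)^2\geq0$ and $(t-2)(t-3)\geq0$, which hold for all integers. Multiplying the two lines yields $Q(Q+b)\geq35(b-1)(t-1)$, i.e., $\Delta\leq1/35$. \hfill$\square$

\section{Proof of Corollary \ref{cor:count}}\label{app:count}

We keep the notation of Appendix~\ref{app:main}. Suppose that a feasible pair $(a',b')$ with interference $D'$ has rate above $\hat R$. Then $D'/(Q+b)<D/Q$. Since $bD<2Q$ by \eqref{eq:num} and \eqref{eq:small}, we get $D'<D+2$. Lemma~\ref{lem} now gives $D'=D+1$.

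Thus $(a',b')=(a+1-\ell k,b+k)$ for an integer $k$, and $k\neq0$ because $(a+1,b)$ is infeasible. A higher rate with more interference requires
\begin{equation*}
0<a'b'-ab=b+k(a+1-\ell b)-\ell k^2.
\end{equation*}
Dividing by $|k|$ gives $|a+1-\ell b|>\ell|k|-b/|k|\geq\ell-b$. There are two possibilities.
\begin{enumerate}
\item[(i)] If $a+1-\ell b>\ell-b$, then $a+\ell\geq(\ell-1)(b+2)+2$. Hence $N\geq Q>(\ell-1)(b+1)(b+2)$, and \eqref{eq:window} forces $\ell=\lceil N/((b+1)(b+2))\rceil$.
\item[(ii)] If $a+1-\ell b<b-\ell$, then $a+\ell+1<(\ell+1)b$. Hence $N<(a+\ell+1)(b+1)<(\ell+1)b(b+1)$, and \eqref{eq:window} forces $\ell=\lfloor N/(b(b+1))\rfloor$.
\end{enumerate}
For fixed $N$, each $b$ therefore belongs to at most two sub-optimal values of $\ell$. If $\ell>N^{1/3}$, then $b<N^{1/3}$ by \eqref{eq:window}, so fewer than $2N^{1/3}$ such $\ell$ are sub-optimal. At most $N^{1/3}$ values of $\ell$ remain. \hfill$\square$

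\section{Proof of Theorem \ref{th:rec}}\label{app:rec}

Write $\rho=R_{\mathrm{th}}\in(0,1)$ and $b=\mathring b$. Then $b=\lceil2\rho/(1-\rho)\rceil$, which means
\begin{equation}\label{eq:rho}
\frac{b-1}{b+1}<\rho\leq\frac{b}{b+2}.
\end{equation}
Since $R(\ell(b+1),b)>b/(b+2)$, the integer $a=\mathring a$ exists and $a\leq\ell(b+1)$. Put $Q=Q(a,b)$ and $D=D(a,b)$.

We claim that every pair of rate at least $\rho$ has interference at least $D$. This is clear if $(a,b)=(1,1)$. Otherwise, by Lemma~\ref{lem}, it suffices to find a balanced pair with rate below $\rho$ and interference at least $D-1$.
\begin{enumerate}
\item[(i)] If $a>\ell(b-1)$, then $a\geq2$. The pair $(a-1,b)$ is balanced and has interference $D-1$. Its rate is below $\rho$ by the minimality of $a$.
\item[(ii)] If $a\leq\ell(b-1)$, then $b\geq2$. The pair $(\ell b-1,b-1)$ is balanced and has interference $2\ell b-2\geq D-1$. It uses $(b+1)(\ell b-1)$ servers, so its rate is $(b-1)/(b+1)<\rho$.
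\end{enumerate}
The claim and \eqref{eq:rate} give $\breve Q\geq D/(1-\rho)$.

On the other hand, $R(a-1,b)<\rho$. This also holds for $a=1$, where formula \eqref{eq:rate} gives zero. Hence $Q-b-1<(D-1)/(1-\rho)$. Subtracting and using \eqref{eq:rho}, we obtain
\begin{equation*}
Q-\breve Q<b+1-\frac1{1-\rho}<\frac{b+1}{2}.
\end{equation*}
As $Q-\breve Q$ is an integer, it is at most $\lfloor b/2\rfloor$. \hfill$\square$

\end{document}
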